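# A short proof of strong convergence of a regularization method for zeros of monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Cholamjiak, Cholamjiak and Suantai (J. Inequal. Appl. 2015:220, 2015) on the regularized forward-backward method for the sum of an inverse strongly monotone mapping and a maximal monotone operator. The hypotheses and the conclusion are unchanged. We show that each ball about the expected limit, intersected with the underlying convex set, is eventually invariant under the error-free iteration maps. These maps are contractions, so the distance from the inexact iterates to that set satisfies a linear recursion. The proof needs no comparison sequence, no preliminary bound on the iterates, and no lemma of Maingé or He-Yang type.

**MSC:** 47H05; 47H09; 47J25

**Keywords:** maximal monotone operator; inverse strongly monotone operator; regularization method; invariant ball; strong convergence

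## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given a mapping $A:C\to H$ and a set-valued operator $B$ on $H$ whose domain $D(B)$ lies in $C$, the variational inclusion problem asks for a point of

$$S=(A+B)^{-1}(0)=\{x\in D(B):0\in Ax+Bx\}.$$

Variational inequalities have this form, with $B$ a normal cone. So does the minimization of a sum of two convex functions, one of them smooth, with $A$ a gradient and $B$ a subdifferential.

For maximal monotone $B$ and $r>0$, put

$$J_r=(I+rB)^{-1},\qquad T_r=J_r(I-rA):C\to C.$$

By definition,

$$u=T_rx\quad\Longleftrightarrow\quad \frac{x-u}{r}-Ax\in Bu. \tag{1.1}$$

In particular, $S$ is the fixed point set of every $T_r$. The forward-backward method, which iterates these mappings, need not converge in norm. To obtain strong convergence, Qin, Cho and Wang [1] inserted a viscosity step in the sense of Moudafi [2]. Their scheme starts from $z_0\in C$ and reads

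$$\begin{aligned} w_n&=\alpha_nf(z_n)+(1-\alpha_n)z_n,\\ z_{n+1}&=J_{r_n}(w_n-r_nAw_n+e_n),\qquad n\ge0, \end{aligned}\tag{1.2}$$

where $f$ is a contraction and $e_n$ is an error. They required $\{\alpha_n\}$ and $\{r_n\}$ to have bounded variation. Cholamjiak, Cholamjiak and Suantai [3, Theorem 3.1] dispensed with this requirement.

**Theorem C** *Suppose that $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with $D(B)\subset C$, $S\neq\emptyset$, and $f:C\to C$ is a $k$-contraction. Let $\{\alpha_n\}\subset(0,1)$, $\{r_n\}$ and $\{e_n\}\subset H$ satisfy*

(a) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(b) $0<a\le r_n\le b<2\alpha$;

(c) $\sum_n\|e_n\|<\infty$ *or* $\|e_n\|/\alpha_n\to0$.

*Then the iterates* (1.2) *converge in norm to the unique $\bar x\in S$ with $\bar x=P_Sf(\bar x)$.*

The difficulty is that $\|z_n-\bar x\|$ need not decrease. The proof in [3] passes to an error-free sequence, shows that it is bounded, derives two recursive inequalities for its squared distance to $\bar x$, and applies a subsequence lemma of He and Yang [4]. The lemmas of Maingé [5] and of Saejung and Yotkaew [6] serve the same purpose in related proofs.

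Aoyama and Toyoda [7] treat strongly nonexpansive sequences in the more general setting of Banach spaces. They use Maingé's lemma to show that the distances converge, show separately that the limit is zero, and pass from a constant anchor to a contraction by a comparison argument. Tianchai [8] gives a short proof of another strong convergence theorem for the same inclusion problem. For Halpern's iteration in $\mathbb R^n$, Barros *et al.* [9, Lemma 3.1] use a scalar lemma, which they prove by first finding the lower limit and then examining the indices at which a fixed level is crossed upwards.

In this paper we prove Theorem C by studying the iteration maps on a fixed ball about $\bar x$. For large $n$, no point of $C$ in the ball is mapped outside it. Convergence then follows from the contraction property alone. The idea of examining a step on which the distance increases goes back at least to [5], and the level crossings of [9] are the closest argument known to us. Our contribution is to prove invariance of the whole ball and to measure the distance to it, which handles boundedness, errors and convergence in one estimate.

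## 2 Preliminaries and lemmas

A mapping is a *$k$-contraction* if it is Lipschitz with constant $k\in(0,1)$, and *nonexpansive* if it is Lipschitz with constant $1$. For $\alpha>0$, the mapping $A$ is *$\alpha$-inverse strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$

The operator $B$ is *monotone* if $\langle \xi-\eta,u-v\rangle\ge0$ whenever $\xi\in Bu$ and $\eta\in Bv$. As in [3], it is *maximal monotone* if in addition $I+rB$ is onto for every $r>0$. Monotonicity then makes $J_r:H\to D(B)$ single-valued and nonexpansive.

Besides Banach's contraction principle, we use only two textbook facts. A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies $\langle x-P_Dx,q-P_Dx\rangle\le0$ for $x\in H$ and $q\in D$.

Let $A$, $B$, $f$, $a$ and $b$ be as in Theorem C. The next lemma records two known properties of $T_r$: averagedness (see [10]) and a form of Browder's demiclosedness principle. We derive both from one completion of the square, of the kind used for the forward-backward method in [11].

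**Lemma 2.1** *Put $\kappa=1-b/(2\alpha)>0$.*

(i) *For $r\in[a,b]$ and $x,y\in C$,*

$$\|T_rx-T_ry\|^2+\kappa\|(x-T_rx)-(y-T_ry)\|^2\le\|x-y\|^2.$$

(ii) *If $y_n,q\in C$, $r_n\in[a,b]$, $y_n\rightharpoonup q$ and $y_n-T_{r_n}y_n\to0$, then $q\in S$.*

*Proof* Let $r,s\in[a,b]$, $u=T_rx$, $v=T_sy$ and $d=(x-u)-(y-v)$, so that $u-v=x-y-d$. By (1.1) and the assumptions on $B$ and $A$,

$$\begin{aligned}\Big\langle\frac{x-u}{r}-\frac{y-v}{s},\,u-v\Big\rangle&\ge\langle Ax-Ay,\,x-y-d\rangle\\&\ge\alpha\|Ax-Ay\|^2-\|Ax-Ay\|\,\|d\|\ \ge\ -\frac{\|d\|^2}{4\alpha}.\end{aligned}\tag{2.1}$$

(i) For $s=r$ this gives $2\langle d,u-v\rangle\ge-\frac{r}{2\alpha}\|d\|^2$. Hence

$$\|x-y\|^2=\|u-v+d\|^2\ge\|u-v\|^2+\kappa\|d\|^2.$$

(ii) Put $h=q-T_aq$ and take $(x,r,y,s)=(y_n,r_n,q,a)$ in (2.1). On the left, the first factor tends strongly to $-h/a$ and the second tends weakly to $h$. Also $d\to-h$. Thus $-\|h\|^2/a\ge-\|h\|^2/(4\alpha)$. Since $a<4\alpha$, we get $h=0$. □

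By (i), $T_a$ is nonexpansive, so

$$S=C\cap\bigcap_{x\in C}\{q\in H:\|T_ax-q\|\le\|x-q\|\},$$

where the inclusion $\supset$ follows by taking $x=q$. Each set in braces is a closed half-space or all of $H$. Therefore $S$ is closed and convex, and the contraction $P_Sf:C\to C$ has a unique fixed point $\bar x\in S$. It satisfies

$$\langle f(\bar x)-\bar x,\,q-\bar x\rangle\le0,\qquad q\in S.\tag{2.2}$$

## 3 Main results

Part (ii) of the following theorem is Theorem C.

**Theorem 3.1** *Assume the hypotheses of Theorem C, and put $V_n=\alpha_nf+(1-\alpha_n)I$.*

(i) *For every $\varepsilon>0$, the set $K=\{x\in C:\|x-\bar x\|\le\varepsilon\}$ satisfies $T_{r_n}V_n(K)\subset K$ for all sufficiently large $n$.*

(ii) *The iterates* (1.2) *converge in norm to $\bar x=P_Sf(\bar x)$.*

*Proof* Write $g=f(\bar x)-\bar x$ and $\gamma_n=(1-k)\alpha_n$. Then $V_n:C\to C$ is a $(1-\gamma_n)$-contraction and $V_n\bar x=\bar x+\alpha_ng$.

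(i) Suppose that for infinitely many $n$ there is $y_n\in V_n(K)$ with $T_{r_n}y_n\notin K$, and consider only these $n$. Setting $p_n=y_n-V_n\bar x$, we have

$$y_n-\bar x=\alpha_ng+p_n,\qquad\|p_n\|\le(1-\gamma_n)\varepsilon.\tag{3.1}$$

Since $T_{r_n}$ is nonexpansive and fixes $\bar x$,

$$\varepsilon<\|T_{r_n}y_n-\bar x\|\le\|y_n-\bar x\|\le\varepsilon+\alpha_n\|g\|.\tag{3.2}$$

Both middle terms therefore tend to $\varepsilon$, and Lemma 2.1(i) gives

$$\kappa\|y_n-T_{r_n}y_n\|^2\le\|y_n-\bar x\|^2-\|T_{r_n}y_n-\bar x\|^2\to0.$$

Along a subsequence $y_n\rightharpoonup q$, and $q\in S$ by Lemma 2.1(ii). On the other hand, (3.1) and (3.2) yield

$$\alpha_n\langle g,y_n-\bar x\rangle\ge\big(\|y_n-\bar x\|-\|p_n\|\big)\|y_n-\bar x\|\ge\gamma_n\varepsilon^2.$$

Dividing by $\alpha_n$ and passing to the limit, we obtain $\langle g,q-\bar x\rangle\ge(1-k)\varepsilon^2>0$. This contradicts (2.2).

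(ii) Fix $\varepsilon>0$ and let $\delta_n=\operatorname{dist}(z_n,K)$. Since $J_{r_n}$ is nonexpansive, $\|z_{n+1}-T_{r_n}V_nz_n\|\le\|e_n\|$. By (i), for all large $n$ and all $x\in K$,

$$\delta_{n+1}\le\|z_{n+1}-T_{r_n}V_nx\|\le(1-\gamma_n)\|z_n-x\|+\|e_n\|.$$

Taking the infimum over $x\in K$ gives

$$\delta_{n+1}\le(1-\gamma_n)\delta_n+\|e_n\|.\tag{3.3}$$

This is a standard recursion (cf. [12]), and we solve it directly. For large $N$, induction on $n\ge N$ shows that the quantity $\delta_n-\delta_N\prod_{j=N}^{n-1}(1-\gamma_j)$ is at most $\sum_{j=N}^{n-1}\|e_j\|$, and also at most $\sup_{j\ge N}\|e_j\|/\gamma_j$. The product tends to zero by (a), so

$$\limsup_{n\to\infty}\delta_n\le\min\Big\{\sum_{j\ge N}\|e_j\|,\ \sup_{j\ge N}\frac{\|e_j\|}{\gamma_j}\Big\}.$$

By (c), the right-hand side tends to zero as $N\to\infty$. Thus $\delta_n\to0$, and $\limsup_n\|z_n-\bar x\|\le\varepsilon$. As $\varepsilon$ was arbitrary, $z_n\to\bar x$. □

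**Remark 3.2** The proof in [3] quotes five lemmas, none of which is assumed here. The single inequality (2.1) does the work of Lemmas 2.1-2.3 there, including the comparison of different step sizes. The recursion (3.3) has the form that [3] uses just to remove the errors, before its main argument begins; here it finishes the proof. The error-free sequence, the boundedness step, the two recursions for squared distances and the He-Yang lemma are not needed. No subsequence of the iterates is ever selected.

## 4 Applications and an example

The three applications in [3, Section 4] follow by the same specializations as there. In each of them $f:C\to C$ is a contraction, $\{\alpha_n\}\subset(0,1)$, conditions (a) and (c) hold, $z_0\in C$, and $w_n$ is given by (1.2).

### 4.1 Variational inequality problem

Let $A$ be $\alpha$-inverse strongly monotone and let $B$ be the normal cone operator of $C$. Then $J_r=P_C$ and

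$$S=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.$$

If this set is nonempty and (b) holds, the iterates $z_{n+1}=P_C(w_n-r_nAw_n+e_n)$ converge in norm to the fixed point of $P_Sf$.

### 4.2 Fixed point problem of strict pseudocontractions

Suppose that $T:C\to C$ has a fixed point and that, for some $\beta\in[0,1)$,

$$\|Tx-Ty\|^2\le\|x-y\|^2+\beta\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$

Expanding the left-hand side shows that $A=I-T$ is $\frac{1-\beta}{2}$-inverse strongly monotone. Testing with $y=Tx$ shows that the set $S$ of Section 4.1 is the fixed point set of $T$. Hence, if $0<a\le r_n\le b<1-\beta$, the iterates $z_{n+1}=P_C((1-r_n)w_n+r_nTw_n+e_n)$ converge in norm to the fixed point of $P_Sf$.

### 4.3 Convex minimization problem

Let $C=H$. Let $F:H\to\mathbb R$ be convex with a $(1/L)$-Lipschitz gradient, and let $G:H\to\mathbb R$ be convex and lower semicontinuous. Then $A=\nabla F$ is $L$-inverse strongly monotone [13], $B=\partial G$ is maximal monotone [14], and $S$ is the set of minimizers of $F+G$. If $S\ne\emptyset$ and $0<a\le r_n\le b<2L$, the iterates (1.2) converge in norm to the minimizer $\bar x=P_Sf(\bar x)$.

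**Example 4.1** The invariance in Theorem 3.1(i) can be seen explicitly in [3, Example 4.4]. There $H=\mathbb R^3$, $Ax=x+(2,1,3)^T$, $B=\partial\|\cdot\|_1$, $f(x)=x/5$ and $r_n=1/2$. We have $\bar x=(-1,0,-2)^T$ and $\|g\|=4/\sqrt5$. Since $T_{1/2}$ is a $\frac12$-contraction,

$$\|T_{1/2}V_nx-\bar x\|\le\tfrac12\big(\varepsilon+4\alpha_n/\sqrt5\big),\qquad x\in K.$$

Thus $K$ is invariant as soon as $\alpha_n\le\sqrt5\,\varepsilon/4$.
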